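# How Deep Must Exceptions Go? Size Versus Level for Hierarchical Tiles in 0–1 Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical tile describes a 0–1 matrix by a rectangle with a probability, together with disjoint exception rectangles that may have exceptions of their own. We ask how much a model with $k$ tiles must grow, in the worst case, if it is to make exactly the same predictions with at most $d$ levels of exceptions. For geometric tiles the growth is at most a factor of four. For combinatorial tiles we show that the worst-case size is $k^{\Theta(1+(\log k)/d)}$, for all $k\ge2$ and $d\ge1$. Thus order $\log k$ levels are necessary and sufficient for polynomial size. For $d$ up to a small constant times $\log k$, the lower bound holds already for a model with $d+1$ levels, so that removing one level can be about as costly as removing any number. In the same range, a corresponding gap appears in the description-length score by which tiles are selected.

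## 1 Introduction

Hierarchical tiles were introduced by Gionis, Mannila, and Seppänen [4] as a readable probabilistic model for 0–1 data. A tile assigns a probability to a rectangle of the data, and its exceptions override that probability on disjoint subrectangles. The exceptions are tiles too, and the *level* of a tile is the depth of this nesting. A tile is *geometric* if its rectangles consist of consecutive rows and columns, and *combinatorial* if they are arbitrary.

The score used in [4] charges for the number of tiles, but not for the level. For a person reading the model, however, a long chain of exceptions to exceptions is a burden. In the experiments of [4], the search strategies that could descend into existing tiles did better than the single-level strategy, and the explanation offered concerns the greedy search. This leaves a question about the model itself: *what is a level of exceptions worth?* That is, if only $d$ levels are allowed, how many tiles does it take to say what $k$ tiles could say before?

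The answer depends sharply on the type of the tiles. For geometric tiles one level and $4k-3$ tiles always suffice. For combinatorial tiles we determine the worst case up to a constant factor in the exponent: it is
$$k^{\Theta(1+(\log k)/d)} .$$
The main result is the lower bound. For $d\le c\log k$, where $c>0$ is an absolute constant, we construct a 0–1 matrix that is described exactly by at most $k$ tiles on $d+1$ levels, but needs $k^{c(\log k)/d}$ tiles on $d$ levels. The case $d=1$ follows from Pabbaraju's recent optimal bound for the Alon–Saks–Seymour problem [9]. The other cases use two new ingredients: a family of disjoint rectangles that is hard to avoid at every scale simultaneously, and an induction in which the costs paid on successive levels multiply. All bounds concern exact agreement of predictions, and the lower bounds are asymptotic, with very small constants.

Section 2 states the problem. Section 3 gives algorithms for reducing the level, and Section 4 proves the lower bound. Section 5 discusses related work, and Section 6 concludes.

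## 2 Problem Description

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

**Tiles.** A *rectangle* is a product $X\times Y$ of a set of rows and a set of columns. A *tile* $\tau$ is a rooted tree in which each node $v$ has a nonempty rectangle $\mathrm{Dom}(v)$ and a probability $p_v$. The rectangles of the children of $v$ are pairwise disjoint and contained in $\mathrm{Dom}(v)$. We identify a node with the tile formed by its subtree, and call the children of $v$ its *exceptions*. The *size* $|\tau|$ is the number of nodes. The *level* is the height of the tree, so a tile without exceptions has level 0. The single-level strategy of [4] produces a background tile with basic exceptions, which is a tile of level 1.

**Prediction and score.** The *prediction* of $\tau$ for a cell of its domain is $p_v$, where $v$ is the deepest node containing the cell. Two tiles are *equivalent* if they have the same domain and the same predictions. As in [4], the *score* of a tile whose domain is the whole data matrix $A$ is
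$$s(A\mid\tau)=\gamma\,|\tau|\log|A|-\log L(A\mid\tau).$$
Here $\gamma>0$ is a constant, $|A|$ is the number of cells, and $L$ is the likelihood when the cells are independent with the predicted probabilities. We write $s_d(A)$ for the lowest score among combinatorial tiles of level at most $d$.

**Restrictions and mosaics.** To *restrict* a tile to a rectangle, we intersect every node with the rectangle and delete the empty nodes. This keeps the predictions on the rectangle and increases neither size nor level.

A *mosaic* is a set of tiles whose domains partition a rectangle. Its size is the total size of its members, and its *height* is one plus their largest level. Prediction, equivalence, and restriction extend to mosaics in the obvious way. Placing a mosaic of height $d$ and size $s$ under a new root gives an equivalent tile of level $d$ and size $s+1$.

**Level reduction problem.** Given a tile $\tau$ and an integer $d\ge1$, find a smallest equivalent tile of level at most $d$. We denote by $T(k,d)$ the largest size of such a smallest tile, over all combinatorial tiles $\tau$ with $|\tau|\le k$ on matrices of any dimensions.

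## 3 Algorithms

### 3.1 Geometric Tiles

The geometric case is settled by a standard sweep.

**Proposition 1.** *Every geometric tile of size $k$ is equivalent to a geometric tile of level at most 1 and size at most $4k-3$.*

*Proof.* Consider a node $v$ with $b$ exceptions. In each row of $\mathrm{Dom}(v)$, the cells outside the exceptions form maximal runs of consecutive columns. Stack identical runs of consecutive rows into rectangles.

To count these rectangles, sweep downwards, starting with one full run. Before each row, delete the exceptions that have ended and then insert those that begin, one at a time. A deletion creates one new run and an insertion at most two, so there are at most $3b+1$ rectangles.

Make the rectangles of every non-root node $v$ into exceptions of the root, with probability $p_v$. The size is at most $1+3(k-1)+(k-1)$. ∎

### 3.2 Combinatorial Tiles

For combinatorial tiles, the region outside the exceptions is harder to cut into rectangles. The next lemma is the halving argument of Yannakakis [14].

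**Lemma 1.** *If fewer than $2^t$ pairwise disjoint rectangles are removed from a rectangle, what remains can be partitioned into at most $F_t=2^{t(t+1)/2}$ rectangles.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $X_i\times Y_i$, for $i=1,\dots,b$, be removed from $X\times Y$. No two of them share both a row and a column. Say that rectangle $i$ has *row type* if it shares a row with at most $(b-1)/2$ others. Otherwise it has *column type*, and it shares a column with at most $(b-1)/2$ others.

Assign each row that occurs in a row-type rectangle to one such rectangle. Let $X_i'$ be the rows assigned to $i$, and let $X'$ be the unassigned rows. Define $Y_i'$ and $Y'$ likewise from the column-type rectangles. The remaining cells all lie in the following disjoint rectangles:

- $X_i'\times(Y\setminus Y_i)$, for $i$ of row type;
- $(X'\setminus X_i)\times Y_i'$, for $i$ of column type;
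- $X'\times Y'$.

There are $b+1\le2^t$ of these, and each meets at most $(b-1)/2<2^{t-1}$ of the removed rectangles. Induction gives at most $2^tF_{t-1}=F_t$ pieces. ∎

Applying Lemma 1 to all exceptions of every node gives level 1 and size $k^{O(\log k)}$. When more levels are available, we apply it only to the exceptions with large subtrees.

**Lemma 2.** *Let $t,d\ge1$. A tile $\tau$ with $|\tau|<2^{td}$ is equivalent to a mosaic of height at most $d$ and size at most $F_t^{\,d}\,|\tau|$.*

*Proof.* We use induction on $d$. Call a node *large* if it is the root or has size at least $2^{t(d-1)}$, and *small* otherwise. The large nodes form a subtree containing the root, and each has fewer than $2^t$ large children. For each large $v$, use Lemma 1 to partition $\mathrm{Dom}(v)$ minus the domains of its large children into at most $F_t$ pieces. Together, all these pieces partition $\mathrm{Dom}(\tau)$.

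If $d=1$ there are no small nodes. Otherwise, by induction, each small child $v'$ of a large node is equivalent to a mosaic of height at most $d-1$ and size at most $F_t^{\,d-1}|v'|$.

Turn each piece of a large node $v$ into a tile with probability $p_v$. Its exceptions are the members of the mosaics of the small children of $v$, restricted to the piece. These tiles form a mosaic equivalent to $\tau$, of height at most $d$. Its size is at most
$$F_t\sum_{v\text{ large}}\Bigl(1+F_t^{\,d-1}\sum_{v'\text{ small child of }v}|v'|\Bigr)\le F_t^{\,d}\,|\tau|. \qquad∎$$

**Theorem 1.** *For all $k,d\ge1$,*
$$T(k,d)\le(k+1)^{7/2+\log(k+1)/(2d)}.$$

*Proof.* Let $\ell=\log(k+1)$. If $d\le\ell$, apply Lemma 2 with $t=\lceil\ell/d\rceil$. Then
$$\log F_t^{\,d}\le\frac d2\Bigl(\frac\ell d+1\Bigr)\Bigl(\frac\ell d+2\Bigr)\le\frac{\ell^2}{2d}+\frac{5\ell}2 .$$
If $d>\ell$, apply Lemma 2 with $t=1$ and height $\lceil\ell\rceil$, so that the size grows by a factor of at most $2^{\ell+1}\le2^{2\ell}$. In both cases, add a root. ∎

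With logarithmically many levels the size can even be kept close to linear.

**Proposition 2.** *Let $g\ge2$ and $\eta=1/\log g$. Every tile of size $k$ is equivalent to a tile of level at most $1+g\ln k$ and size at most $1+2k^{1+\eta}$.*

*Proof.* We construct a mosaic of height at most $1+g\ln k$ and size at most $2k^{1+\eta}$, by induction on $k$. The case $k=1$ is trivial. For $k>1$, take such a mosaic for each exception of the root.

If every exception has size below $(1-1/g)k$, keep the root and make the members of these mosaics its exceptions. The height is at most $2+g\ln((1-1/g)k)\le1+g\ln k$, and the size is at most $1+2k^\eta(k-1)$.

Otherwise some exception $h$ has size at least $(1-1/g)k$. Every other exception $v$ has $|v|\le k/g$, and hence $|v|^\eta\le k^\eta/2$. The part of the root's domain outside $h$ is a disjoint union of at most two rectangles. Give each of them the root's probability, and as exceptions the restricted mosaics of the exceptions $v\ne h$. Put these tiles beside the mosaic of $h$.

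The height is at most $1+g\ln k$, because $2+g\ln(k/g)\le1+g\ln k$. The size is at most $2k^\eta|h|+2+2k^\eta(k-|h|-1)\le2k^{1+\eta}$. ∎

## 4 Lower Bounds

A natural first attempt is to nest $d+1$ copies of one matrix whose background is hard to cover by rectangles. This is too weak. Each copy can have only about $k^{1/(d+1)}$ exceptions, so by Lemma 1 the innermost level can be removed at the cost of a factor $k^{O((\log k)/d^2)}$.

We therefore use exceptions of many *grades*. An exception of grade $i$ will use up $O(i)$ of a total budget of order $\log k$, while avoiding all exceptions of grade at most $i$ will cost a factor $e^{\Omega(i^2)}$. A competing tile that is one level short has to pay such costs along a whole chain of exceptions.

### 4.1 Graded Exceptions

The *density* of a subset $I$ of a finite set is the fraction $\mu(I)$ of the elements that it contains.

Fix $n\ge1$. Let $U$ be the disjoint union of *buckets* $B_1,\dots,B_n$, where $|B_i|=i$. Let $V$ be the set of all assignments of two bits to each $u\in U$. For $x,y\in V$, let $Z(x,y)$ be the set of those $u$ at which $x$ and $y$ differ in both bits. A *pattern of grade $i$* is a set $S\subseteq B_i$ with $|S|\ge i/8$. In particular, patterns are nonempty.

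**Lemma 3.** *Let $1\le m\le n$, and let $I\subseteq V$ satisfy $\mu(I)\ge e^{-m^2/32}$. Then there are $x,y\in I$ such that $Z(x,y)$ is a pattern of grade at most $m$.*

*Proof.* Let $\xi$ be uniformly distributed on $I$, and let $\Delta=\ln(1/\mu(I))$. For disjoint sets $J,K$ of bit positions, define the entropy deficiency
$$\delta(J\mid K)=|J|\ln2-H(\xi_J\mid\xi_K),$$
with entropy in nats. It is nonnegative and nondecreasing in $K$. It satisfies the chain rule $\delta(J\cup J'\mid K)=\delta(J\mid K)+\delta(J'\mid K\cup J)$. The unconditional deficiency of the set of all positions is $\Delta$.

For each $u\in U$, independently and uniformly, call one of its two positions $\lambda_u$ and the other $\lambda_u'$. Let $\Lambda=\{\lambda_u:u\in U\}$ and $\Lambda_i=\{\lambda_u:u\notin B_i\}$. By the facts above, $\sum_u\delta(\lambda'_u\mid\Lambda)\le\Delta$.

For $u\in B_i$, put
$$\delta_u=\delta(\{\lambda_u,\lambda'_u\}\mid\Lambda_i)=\delta(\lambda_u\mid\Lambda_i)+\delta(\lambda'_u\mid\Lambda_i\cup\{\lambda_u\}).$$
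The set $\Lambda_i$ is independent of the choice made at $u$, so the first term has the same expectation as $\delta(\lambda'_u\mid\Lambda_i)$. By monotonicity, each of the two terms therefore has expectation at most $\mathbb E\,\delta(\lambda'_u\mid\Lambda)$. Hence
$$\sum_{u\in U}\mathbb E\,\delta_u\le2\Delta.\tag{1}$$

For a given $i$, sample $\Lambda$ and the bits $\xi_{\Lambda_i}$. Then sample $x$ and $y$ independently from the conditional distribution of $\xi$ given these bits. Both belong to $I$. They agree in a bit of every $u\notin B_i$, so $Z(x,y)\subseteq B_i$.

Let $u\in B_i$, and let $\pi$ be the conditional distribution of its two bits. Write $\bar a$ for the bitwise complement of $a\in\{0,1\}^2$, and let $f=\pi-\frac14$. The conditional probability that $u\in Z(x,y)$ is
$$\sum_a\pi(a)\pi(\bar a)=\tfrac14+\sum_af(a)f(\bar a)\ge\tfrac14-\|f\|_2^2\ge\tfrac14-\tfrac12\|f\|_1^2 .$$
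The last step uses $\|f\|_\infty\le\frac12\|f\|_1$, which holds because $f$ sums to zero. By Pinsker's inequality, $\frac12\|f\|_1^2$ is at most the Kullback–Leibler divergence of $\pi$ from the uniform distribution. The average of this divergence over $\xi_{\Lambda_i}$ is $\delta_u$. Thus
$$\Pr[u\in Z(x,y)]\ge\tfrac14-\mathbb E\,\delta_u.$$

If the lemma failed, then for every $i\le m$ the experiment would always give $|Z(x,y)|<i/8$. Sum the expectations over $i\le m$, and put $N=m(m+1)/2$. By (1) we get $N/4-2\Delta<N/8$. So $\Delta>N/16>m^2/32$, a contradiction. ∎

Next we make the patterns mutually exclusive. The cost for a pattern must be proportional to its own grade, however many larger buckets there are.

**Lemma 4.** *One can assign to every pattern $S$ a set $C(S)\subseteq U\setminus S$ such that*

1. *$|S\cup C(S)|\le103\,i$ if $S$ has grade $i$;*
2. *for distinct patterns $S,S'$, either $S\cap C(S')\ne\emptyset$ or $S'\cap C(S)\ne\emptyset$.*

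*Proof.* Let $\theta=16/15$. For each ordered pair $i\neq j$, draw an infinite sequence $u_{ij}(1),u_{ij}(2),\dots$ of uniformly random elements of $B_i$, with all draws independent. For a pattern $S$ of grade $i$, let $G_j(S)$ be the least $s$ with $u_{ij}(s)\in S$. It is almost surely finite. Define
$$C(S)=(B_i\setminus S)\;\cup\;\bigcup_{j\ne i}\bigl\{u_{ji}(s):\ j^2\theta^s\le i^2\theta^{G_j(S)}\bigr\}.$$

Property 2 is clear for patterns of the same grade. Let $S$ and $S'$ have grades $i\ne j$. By symmetry we may assume that $j^2\theta^{G_i(S')}\le i^2\theta^{G_j(S)}$. Then $u_{ji}(G_i(S'))$ lies in $S'\cap C(S)$.

For property 1, fix $S$ of grade $i$, and let $N_j$ be the number of $s\ge1$ with $j^2\theta^s\le i^2\theta^{G_j(S)}$. Then
$$\theta^{N_j}\le1+(i/j)^2\,\theta^{G_j(S)}.$$
The variables $G_j(S)$, $j\ne i$, are independent and geometric, with success probability at least $1/8$. So $\mathbb E\,\theta^{G_j(S)}\le\theta/(8-7\theta)=2$, and
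$$\mathbb E\,\theta^{\sum_jN_j}\le\prod_{j\ge1}\Bigl(1+\frac{2i^2}{j^2}\Bigr)\le\exp\int_0^\infty\ln\Bigl(1+\frac{2i^2}{x^2}\Bigr)dx=e^{\pi\sqrt2\,i}.$$
Since $102\ln\theta>\pi\sqrt2+\ln8$, Markov's inequality gives $\Pr[\sum_jN_j\ge102\,i]\le8^{-i}$. There are at most $2^i$ patterns of grade $i$, and $\sum_{i\ge1}4^{-i}<1$. Hence some outcome satisfies property 1 for all patterns. ∎

**Lemma 5.** *There is a family $\mathcal Q$ of pairwise disjoint rectangles in $V\times V$, each with a grade in $\{1,\dots,n\}$, such that*

1. *no member contains a diagonal cell $(x,x)$;*
2. *at most $e^{299\,i}$ members have grade $i$;*
3. *if $0\le m\le n$ and $I\times I$ meets no member of grade at most $m$, then $\mu(I)\le e^{-m^2/32}$.*

*Proof.* Take a pattern $S$ and two assignments on $S\cup C(S)$ that differ in both bits at exactly the elements of $S$. The extensions of the first assignment are the rows of a rectangle, and the extensions of the second are its columns. Give this rectangle the grade of $S$, and let $\mathcal Q$ consist of all such rectangles.

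Rectangles from the same pattern are clearly disjoint. Every cell $(x,y)$ of a rectangle from $S$ satisfies $S\subseteq Z(x,y)$ and $C(S)\cap Z(x,y)=\emptyset$. This gives property 1, and by Lemma 4 it shows that rectangles from distinct patterns are disjoint.

There are at most $2^i\,16^{103i}\le e^{299i}$ members of grade $i$. Finally, every cell with $Z(x,y)=S$ lies in a rectangle from $S$. So property 3 follows from Lemma 3, the case $m=0$ being trivial. ∎

### 4.2 Nesting the Exceptions

For $j\ge0$ and a *budget* $w\in\{0,\dots,n\}$, we define a 0–1 matrix $M_{j,w}$ with rows and columns indexed by $V^j$. The matrix $M_{0,w}$ is a single 0. For $j\ge1$, $x,y\in V$, and $z,z'\in V^{j-1}$, put
$$M_{j,w}\bigl((x,z),(y,z')\bigr)=\begin{cases}M_{j-1,\,w-i}(z,z')&\text{if $(x,y)$ lies in a member of $\mathcal Q$ of grade $i\le w$,}\\ j\bmod2&\text{otherwise.}\end{cases}$$
By Lemma 5(1), every diagonal entry of $M_{j,w}$ equals $j\bmod2$.

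We say that a tile *fits* a 0–1 matrix if its predictions equal the entries of the matrix throughout the domain of the tile.

**Lemma 6.** *The whole of $M_{j,w}$ is fitted by a tile of level at most $j$ and size at most $e^{300w}$.*

*Proof.* If $j=0$ or $w=0$, one node suffices. Otherwise give the root probability $j\bmod2$. For each member of $\mathcal Q$ of grade $i\le w$, add an exception that is a copy of the tile for $M_{j-1,w-i}$. By induction the size is at most
$$1+\sum_{i=1}^we^{299i}e^{300(w-i)}\le1+\frac{e^{300w}}{e-1}\le e^{300w}.\qquad∎$$

For a tile $\sigma$ with domain $X\times Y\subseteq V^j\times V^j$, let $\mathrm{diag}(\sigma)=\mu(X\cap Y)$. This is the fraction of the diagonal that $\sigma$ covers. The next lemma says that a tile that is one level short covers very little of the diagonal per node.

**Lemma 7.** *Let $\alpha\ge300$, and put $\varepsilon_{j,w}=e^{36\alpha^2j-\alpha w}$. If a tile $\sigma$ of level less than $j$ fits $M_{j,w}$, then $\mathrm{diag}(\sigma)\le|\sigma|\,\varepsilon_{j,w}$.*

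*Proof.* We use induction on $j$, and for fixed $j$ on $|\sigma|$. For $j=0$ there is no such tile. Let $j\ge1$, and let $p$ be the probability at the root of $\sigma$. Note that the exceptions of $\sigma$ also fit $M_{j,w}$.

*Case 1: $p\ne j\bmod2$.* Every diagonal cell of the domain lies in an exception. Summing the induction hypothesis over the exceptions proves the claim.

*Case 2: $p=j\bmod2$.* Let $X\times Y$ be the domain of $\sigma$. For $z\in V^{j-1}$, let
$$I_z=\{x\in V:(x,z)\in X\cap Y\}.$$
Then $\mathrm{diag}(\sigma)$ is the average of $\mu(I_z)$ over $z$.

If $I_z\times I_z$ meets no member of $\mathcal Q$ of grade at most $w$, then $\mu(I_z)\le e^{-w^2/32}$ by Lemma 5(3). Otherwise, choose a member $Q(z)$ of least grade that meets $I_z\times I_z$, and choose a cell $(x_z,y_z)$ in the intersection. If $Q(z)$ has grade $i$, then $\mu(I_z)\le e^{-(i-1)^2/32}$, again by Lemma 5(3).

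Fix $Q\in\mathcal Q$ of grade $i\le w$, and let $J_Q=\{z:Q(z)=Q\}$. We claim that
$$\mu(J_Q)\le|\sigma|\,\varepsilon_{j-1,w-i}.\tag{2}$$

Consider the submatrix with rows $(x_z,z)$ and columns $(y_z,z)$, for $z\in J_Q$. It lies in the domain of $\sigma$. Since $Q$ is a rectangle, $(x_z,y_{z'})\in Q$ for *all* $z,z'\in J_Q$. Hence, after indexing its rows and columns by $z$, the submatrix is exactly the restriction of $M_{j-1,w-i}$ to $J_Q\times J_Q$.

The diagonal entries of the submatrix equal $(j-1)\bmod2\ne p$, so each of them lies in an exception of $\sigma$. Restrict the exceptions to the submatrix. We obtain tiles of level less than $j-1$ and of total size less than $|\sigma|$. They fit $M_{j-1,w-i}$ and cover all cells $(z,z)$ with $z\in J_Q$. Summing the induction hypothesis over them gives (2). (If $j=1$, then $\sigma$ has no exceptions, so $J_Q$ is empty.)

By (2) and Lemma 5(2),
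$$\mathrm{diag}(\sigma)\le e^{-w^2/32}+|\sigma|\sum_{i=1}^we^{299i-(i-1)^2/32}\,\varepsilon_{j-1,w-i}.\tag{3}$$
Since $w^2/32\ge\alpha w-8\alpha^2$, the first term is at most $\varepsilon_{j,w}/2$. For the sum, we have $\varepsilon_{j-1,w-i}=\varepsilon_{j,w}\,e^{\alpha i-36\alpha^2}$. Also
$$(299+\alpha)i-\frac{(i-1)^2}{32}\;\le\;2\alpha-i+2\alpha(i-1)-\frac{(i-1)^2}{32}\;\le\;2\alpha-i+32\alpha^2 .$$
So the sum in (3) is at most $\varepsilon_{j,w}\,e^{2\alpha-4\alpha^2}\sum_{i\ge1}e^{-i}\le\varepsilon_{j,w}/2$. As $|\sigma|\ge1$, the lemma follows. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all integers $k$ and $d$ with $1\le d\le c\log k$, there is a 0–1 matrix $M$ such that*

1. *the whole of $M$ is fitted by a tile of level at most $d+1$ and size at most $k$;*
2. *every tile of level at most $d$ that fits the whole of $M$ has size at least $k^{c(\log k)/d}$.*

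*Proof.* We take $c=10^{-9}$. Let $j=d+1$, $n=w=\lfloor(\ln k)/300\rfloor$, and $M=M_{j,w}$. Lemma 6 gives the first statement.

The assumption on $d$ ensures that $\alpha=w/(72j)$ is at least 300. A tile $\sigma$ as in the second statement has $\mathrm{diag}(\sigma)=1$, so Lemma 7 gives
$$|\sigma|\ge e^{\alpha w-36\alpha^2j}=e^{w^2/(144j)}.$$
Since $w\ge(\ln k)/600$ and $j\le2d$, this is at least $k^{c(\log k)/d}$. ∎

**Corollary 1.** *For all $k\ge2$ and $d\ge1$, we have $T(k,d)=k^{\Theta(1+(\log k)/d)}$, with absolute implied constants. In particular, $T(k,d(k))$ is polynomial in $k$ if and only if $d(k)=\Omega(\log k)$.*

*Proof.* Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound for $d\le c\log k$. For larger $d$ the exponent $1+(\log k)/d$ is bounded. It then suffices that $T(k,d)\ge k$, which holds because a tile of size $k$ can predict $k$ distinct values. ∎

### 4.3 The Effect on the Score

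Equivalent tiles have the same likelihood. So by Theorem 1, if $\tau$ has size $k$ and covers $A$, then
$$s_d(A)\le(k+1)^{7/2+\log(k+1)/(2d)}\,s(A\mid\tau).$$
The score also allows a shallow tile to trade accuracy for size. In the worst case this does not help.

**Corollary 2.** *Let $\gamma>0$, and let $k$, $d$, and $c$ be as in Theorem 2. There is a 0–1 matrix $A$ such that*
$$s_{d+1}(A)\le\gamma k\log|A|\qquad\text{and}\qquad s_d(A)\ge\gamma\,k^{c(\log k)/d}\log|A| .$$

*Proof.* Let $h=k^{c(\log k)/d}$. Obtain $A$ from the matrix $M$ of Theorem 2 by repeating every row and every column $\rho$ times, where $\rho$ is so large that $\rho^2\ge\gamma h\log(\rho^2|M|)$. The tile of Theorem 2(1) extends to $A$ with likelihood 1, which gives the first bound.

Let $\sigma$ cover $A$ and have level at most $d$. If $|\sigma|\ge h$, the size term of the score gives the second bound. Otherwise, round each probability of $\sigma$ to the nearer of 0 and 1, breaking ties arbitrarily.

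We claim that the rounded tile errs on at least $\rho^2$ cells. Suppose not, and choose one copy of each row and each column of $M$, independently and uniformly. The expected number of errors in the resulting submatrix is below 1. So some restriction of the rounded tile fits the whole of $M$, contradicting Theorem 2(2).

On each of these $\rho^2$ cells, $\sigma$ gives the observed value probability at most $1/2$. Hence $-\log L(A\mid\sigma)\ge\rho^2\ge\gamma h\log|A|$. ∎

## 5 Related Work

The model and its score are from [4]. Tatti and Vreeken [13] find optimal geometric subtiles and use them to mine tile trees. Both papers are concerned with finding models, and do not bound the cost of limiting their level. Rules with layered exceptions appear in decision lists [11], ripple-down rules [3], and hierarchical rule sets [8].

The closest results come from communication complexity. Suppose that the ones of a matrix are partitioned into $k$ rectangles. Yannakakis [14] showed that the zeros can then be covered by $k^{O(\log k)}$ rectangles. Whether this is necessary is closely tied to the Alon–Saks–Seymour problem. After the work of Huang and Sudakov [7], Göös [5], and Balodis et al. [1], Pabbaraju [9] proved the optimal lower bound $k^{\Omega(\log k)}$. Placing his matrix beside its complement gives the case $d=1$ of Theorem 2, up to the constants.

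Section 4.1 builds on three ideas from [9]: using large subsets of buckets as patterns, separating buckets by the first hit in a random order, and bounding the diagonal of a rectangle through a constant-size encoding of each variable. The buckets in [9] all have the same size, which gives one scale. The unequal buckets and the factors $i^2$ in Lemma 4 are what make all scales coexist in one disjoint family.

Lemma 3 replaces the eigenvalue analysis of [9] by an entropy argument. Revealing one of two bits at random is in the spirit of information-theoretic lower bounds for set disjointness [2]. The separation of large and small subtrees in Section 3.2 is the familiar heavy-path idea [12].

Nested differences have also been studied as complexity classes. Hemaspaandra and Rothe [6] treat them over unambiguous polynomial time. Pitassi, Shirley, and Watson [10] study Boolean hierarchies in communication complexity, where the rectangles of one layer may overlap. For tiles, disjointness limits the worth of nesting to a quasi-polynomial factor. We know of no earlier result that determines how this factor depends on the number of levels.

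## 6 Concluding Remarks

We have determined the worst-case cost of limiting the level of a hierarchical tile while keeping its predictions. For geometric tiles the cost is at most a constant factor, so nesting is mainly a convenience for the search and for the reader. For combinatorial tiles the required size is $k^{\Theta(1+(\log k)/d)}$. Each of the first few levels can therefore save a quasi-polynomial factor, while $O_\epsilon(\log k)$ levels always suffice for size $O(k^{1+\epsilon})$.

The matrices of Theorem 2 have $2^{O(d\log^2k)}$ rows, and the proof depends on a small fraction of their cells. It does not show that deep nesting is needed on data sets of ordinary size, or when a fixed fraction of the cells may be mispredicted. We have not determined the trade-off in the latter setting, nor the best constants in the exponent.
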